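# Finite-Time Lower Bounds and a Nearly Optimal Restarting Scheme for Linear Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan proposed restarting the step sizes of linear two-time-scale stochastic approximation so that the initial condition is forgotten in $O(\log(1/\epsilon))$ iterations. We determine, up to one logarithmic factor, the best constant in this bound. Suppose that the blocks of the system have norm at most one, and that the fast matrix and the Schur complement are positive with constant $1/\kappa$, but not necessarily symmetric. If the fast step size never exceeds $\kappa$, the best constant is $\Theta(\kappa^6)$, and restarting gains nothing over constant step sizes. We then construct a restarting scheme with two very long fast steps per epoch that achieves $O(\kappa^4\log\kappa)$. Finally, we prove that every predetermined nonnegative schedule needs $\Omega(\kappa^4)$. The lower bounds hold without noise, and the upper bound allows additive Markovian noise.

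## 1 Introduction

Two-time-scale stochastic approximation (SA) solves a pair of coupled equations with two step sizes. A fast iterate tracks the solution of the first equation, while a slow iterate works on the second. The error consists of a variance, caused by the samples, and a *bias*, which here means the part inherited from the initial condition.

Doan [1] analyzed the linear method when the fast matrix and the Schur complement are positive, with constants $\gamma$ and $\rho$. To remove the bias quickly, that paper restarts the step sizes at predetermined times, and it states the complexity
$$4\Psi_1\lceil\log(\Delta_0/\epsilon)\rceil+O(\epsilon^{-3/2}),$$
where $\Delta_0$ bounds the initial error. For $\rho\le1/2$, its step size conditions force the first fast step of each epoch to satisfy $\alpha_0\ge2/\gamma$. Such a step is far outside the stable range, and $\Psi_1$ pays for it with a factor $(1+\alpha_0)^{2\mathcal K^*}$, where $\mathcal K^*$ is a transient time.

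We ask how small $\Psi_1$ can be made by any choice of step sizes, and whether the long steps are only a cost. With one time scale, the analogous question has a short answer. For $\lambda=\rho+i\sqrt{1-\rho^2}$ and every real $\beta$, we have $|1-\beta\lambda|^2\ge1-\rho^2$, so no schedule beats the best constant step. With two time scales, long steps give a polynomial speedup, and we find its limit.

### 1.1 Related works

The dependence on the number of iterations is well understood. Konda and Tsitsiklis [2] found the asymptotic rates. Kaledin et al. [3] and Haque et al. [4] proved finite-time bounds under Markovian noise that improve the $k^{-2/3}$ rate of [1] to $1/k$ for the slow iterate. Gupta et al. [5] and Kwon et al. [6] proved geometric decay of the bias for small constant steps, and [6] notes that its dependence on the condition numbers is not optimized. These works do not bound what an arbitrary schedule can achieve.

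The closest lower bounds restrict the schedule. For gradient descent-ascent, Li et al. [7] treat constant steps, and Ha [8] treats nonincreasing steps with a fixed ratio. Sarkar and Aggarwal [9] use a planar rotation to bound a nonexpansive slow recursion, with steps in $(0,1)$ and exact fast tracking. They also correct the tracking error with an explicit preconditioner. Our long steps apply the linear version of that preconditioner implicitly.

Acceleration by step sizes alone goes back to Young [10]. See [11, 12] for convex minimization, [13] for a lower bound in that setting, and [14] for the extragradient method. Shugart and Altschuler [15] use negative steps in gradient descent-ascent to produce a useful second-order term. Our construction is in this spirit, but it uses nonnegative steps and needs no saddle structure. It imitates the extragradient method of Korpelevich [16].

Potential theory is a classical tool for polynomial iterations [17], and Herman [18] used subharmonicity to bound matrix products from below. The usual argument based on the degree of a polynomial gives only $\Omega(\kappa^2)$ on our examples. The new step is to show that, for any schedule that is stable on the whole class, $N$ iterations behave like a polynomial of degree about $N/\kappa^2$.

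### 1.2 Main contribution

For $\gamma=\rho=1/\kappa$, the table gives the coefficient of $\log(1/\epsilon)$, as $\epsilon\to0$, in the number of iterations needed to reduce the worst-case bias to $\epsilon$.

| Step sizes | Lower bound | Upper bound |
|---|---|---|
| Constant, or any with $\alpha_k\le\kappa$ | $\Omega(\kappa^6)$ | $O(\kappa^6)$ |
| Randomized, with $\alpha_k=O(\kappa\log\kappa)$ | $\Omega(\kappa^4)$ | $O(\kappa^4\log^2\kappa)$ |
| Any predetermined nonnegative | $\Omega(\kappa^4)$ | $O(\kappa^4\log\kappa)$ |

The last upper bound is attained by periodically restarting two nonincreasing step size sequences. To our knowledge, both this acceleration and the lower bound over all schedules are new.

Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 gives the restarting scheme. The technical lemmas are proved in Section 5, and two extensions are proved in the Appendix.

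## 2 Linear two-time-scale stochastic approximation

We seek the solution $(X^*,Y^*)$ of
$$A_{11}X+A_{12}Y=b_1,\qquad A_{21}X+A_{22}Y=b_2.$$
Given samples $\xi_k$ of a time-homogeneous Markov chain, the method is
$$
\begin{aligned}
X_{k+1}&=X_k-\alpha_k\big(A_{11}(\xi_k)X_k+A_{12}(\xi_k)Y_k-b_1(\xi_k)\big),\\
Y_{k+1}&=Y_k-\beta_k\big(A_{21}(\xi_k)X_k+A_{22}(\xi_k)Y_k-b_2(\xi_k)\big).
\end{aligned}\tag{1}
$$
A *schedule* is a sequence of pairs $\alpha_k,\beta_k\ge0$. It may depend on the horizon and on the parameters below, but not on the particular system. Every restarting scheme with predetermined epochs is a schedule.

### 2.1 Motivating applications

Without noise, (1) is an Arrow–Hurwicz type iteration for a nonsymmetric block system. With noise, it includes gradient temporal difference learning, in which $A_{22}=0$ (see [1, Section 2.1]). We therefore track the size of $A_{22}$ separately. Our lower bounds concern the general class considered in [1]. Subclasses with additional symmetry, such as gradient temporal difference learning, may be easier.

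### 2.2 Main assumptions

Fix $0<\gamma\le1/4$, $0<\rho\le1$ and $0\le\mu\le1$. Put $K=A_{11}^{-1}A_{12}$ and $\Delta=A_{22}-A_{21}K$. Norms are Euclidean unless indicated otherwise.

**Assumption 1.** The blocks $A_{11},A_{12},A_{21}$ have norm at most $1$, and $\|A_{22}\|\le\mu$. For all $x$ and $y$,
$$x^TA_{11}x\ge\gamma\|x\|^2,\qquad y^T\Delta y\ge\rho\|y\|^2.$$

Let $\mathcal C$ be the class of such systems, in all dimensions. The two inequalities are the form of positivity used in the proofs of [1]. That paper normalizes the blocks to $1/4$, which only rescales the parameters and the steps.

**Assumption 2.** The matrices are observed exactly, so $A_{ij}(\xi)=A_{ij}$. The noise $w(\xi)=(b_1(\xi)-b_1,\,b_2(\xi)-b_2)$ satisfies
$$\|w(\xi)\|\le B,\qquad \sum_{j\ge0}\sup_\xi\big\|\mathbb E[w(\xi_j)\mid\xi_0=\xi]\big\|\le\tau B.$$

Geometric mixing gives a finite $\tau$. Our lower bounds use $w=0$, so they also apply to the larger model of [1], in which the matrices are sampled. Remark 3 shows that the acceleration fails in that larger model.

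### 2.3 Main observations

As in [1, 2], we use the residuals
$$\hat X_k=X_k-A_{11}^{-1}(b_1-A_{12}Y_k),\qquad \hat Y_k=Y_k-Y^*,\qquad \hat Z_k=(\hat X_k,\hat Y_k).$$
Under Assumption 2, they satisfy
$$\hat Z_{k+1}=T_k\hat Z_k+\begin{bmatrix}\alpha_kI&\beta_kK\\0&\beta_kI\end{bmatrix}w(\xi_k),\tag{2}$$
where $T_k$ maps $(e,y)$ to
$$e_+=(I-\alpha_kA_{11})e-\beta_kKg,\qquad y_+=y-\beta_kg,\qquad g=\Delta y+A_{21}e.\tag{3}$$
The initial condition contributes exactly $T_{N-1}\cdots T_0\hat Z_0$ to $\hat Z_N$. The worst-case squared bias of a schedule is thus
$$\mathcal E_N=\sup_{\mathcal C}\|T_{N-1}\cdots T_0\|^2.$$
With $Q=I-\gamma A_{11}$, Assumption 1 gives
$$\|K\|\le1/\gamma,\qquad \|\Delta\|\le1+1/\gamma\le2/\gamma,\qquad \|Q\|\le\sqrt{1-\gamma^2}\le1-\gamma^2/2.\tag{4}$$

Informally, the slow iterate may rotate $1/(\gamma\rho)$ times faster than it contracts. The fast iterate lags behind it, and a lag turns rotation into growth. A fast step longer than $1/\gamma$ can turn the lag into a lead, which damps the rotation. However, each long step excites other fast modes, which then need about $\gamma^{-2}$ iterations to decay.

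The following test systems contain both effects. Identify $\mathbb C$ with $\mathbb R^2$. Take $X=(x,x')\in\mathbb C^2$, $Y=y\in\mathbb C$, $b_1=b_2=0$, and
$$A_{11}=\begin{bmatrix}a&0\\0&\gamma+i\sqrt{1-\gamma^2}\end{bmatrix},\quad A_{12}=\begin{bmatrix}-1\\0\end{bmatrix},\quad A_{21}=[\,c\ \ 0\,],\quad A_{22}=0.\tag{5}$$
Here $\Delta=c/a$ and $\hat X=(x-y/a,\,x')$. We call $(a,c)$ *admissible* if
$$a\in[\gamma,1],\qquad |c|\le1,\qquad \operatorname{Re}c\ge a\rho.$$
In that case the system (5) belongs to $\mathcal C$.

## 3 Finite-time lower bounds

Our first theorem places no restriction on the size or order of the steps.

**Theorem 1.** There is an absolute constant $C$ such that every schedule satisfies
$$\mathcal E_N\ge\tfrac12\exp(-C\gamma^3\rho N)\qquad\text{for all }N.$$

Without long steps, a stronger bound holds.

**Theorem 2.** There are a noiseless system in $\mathcal C$ and an initial point $\hat Z_0\ne0$ such that
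$$\|\hat Z_N\|^2\ge\tfrac25\exp(-18\gamma^4\rho^2N)\,\|\hat Z_0\|^2$$
for all $N$ and all step sizes with $0\le\alpha_k\le1/\gamma$ and $\beta_k\ge0$.

**Remark 1.** Theorem 2 uses a single system, so it also covers random and adaptive step sizes. Theorem 1 is specific to the recursion (1). The inverse of the full block matrix has norm $O(\gamma^{-2}\rho^{-1})$, so conjugate gradients on the normal equations, which also uses transposes, is faster than every schedule in the worst case.

### 3.1 Step size selection

The exponent in Theorem 2 is attained, up to a constant factor, by constant steps. We include the standard Lyapunov calculation for completeness.

**Lemma 1.** Let $\alpha_k=\gamma$, $\beta_k=\gamma^4\rho/20$ and $\theta=\gamma^2\rho/5$. Then $T_k$ contracts the norm $\|y\|+\theta\|e\|$ by the factor $1-\gamma^4\rho^2/40$.

A constant fast step larger than $1/\gamma$ makes $x'$ in (5) diverge. Hence $\Theta(\gamma^{-4}\rho^{-2})$ is the optimal coefficient of $\log(1/\epsilon)$ both for constant steps and for schedules with $\alpha_k\le1/\gamma$.

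### 3.2 Proof of Theorem 1

We use three lemmas, proved in Section 5. Fix a schedule and a horizon $N$, and put
$$M=\sum_{k<N}\log(1+\gamma\alpha_k).$$
The coordinate $x'$ limits the total size of the fast steps.

**Lemma 2.** In the system (5), if $x'_0=1$ and $|x'_N|\le1$, then $M\le3\gamma^2N$.

The pair $(x,y)$ in (5) is propagated by
$$\Phi(a,c)=\begin{bmatrix}1-\alpha_{N-1}a&\alpha_{N-1}\\-\beta_{N-1}c&1\end{bmatrix}\cdots\begin{bmatrix}1-\alpha_0a&\alpha_0\\-\beta_0c&1\end{bmatrix}.$$
For all complex $a$ and $c$, let $F(a,c)=\log\|\Phi(a,c)\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. As the logarithm of a norm of a polynomial matrix, $F$ is subharmonic in each variable. We allow the value $-\infty$.

**Lemma 3.** The function $F$ has the following properties.

1. If $|a|\le r$ and $|c|\le s$, then $F(a,c)\le F(-r,-s)$. Moreover, $F(-r,-s)\ge0$.
2. For $R\ge1$, $\ F(-R\gamma,-1)\le F(0,-1)+RM$.
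3. For $n\ge1$, $\ F(0,-1)\le2nF(0,-n^{-2})+n\log n$.

**Lemma 4.** Let $f$ be subharmonic on $\mathbb C$, with $f\le p+H$ on the disc $|z|\le r$, where $H\ge0$. Let $0<x<r$.

1. If $f\le p$ on the segment $[-ir,ir]$, then $f(-x)\le p+2(x/r)H$.
2. If $f\le p$ on the segment $[0,r]$, then $f(-x)\le p+2\sqrt{x/r}\,H$.

The proof compares two scalings. By Lemma 3, dividing $c$ by $n^2$ can reduce $F$ by a factor of only about $n$. By Lemma 4, stability on the admissible pairs forces a reduction by a factor of about $n^2$. The two are compatible only if $F$ is small.

*Proof of Theorem 1.* Suppose that $\mathcal E_N\le e^{-2L}$ with $L\ge0$. Since $e^{-2/3}>1/2$, it suffices to prove
$$L\le\tfrac12C\gamma^3\rho N+\tfrac13.\tag{6}$$

Lemma 2 gives $M\le3\gamma^2N$. For admissible $(a,c)$, the matrix $\Phi(a,c)$ written in the coordinates $(x-y/a,\,y)$ has entries of modulus at most one. The change of coordinates and its inverse have $\infty$-norm at most $5/(4\gamma)$. Since $2(5/4)^2\le1/\gamma$, we obtain
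$$F(a,c)\le p:=3\log(1/\gamma)\qquad\text{for admissible }(a,c).\tag{7}$$

*Step 1: reduction to a growth bound.* Let $\psi(c)$ be the value of $y_N$ when $a=\gamma$ and $(x_0,x_0',y_0)=(1/\gamma,0,1)$. This initial point has $\|\hat Z_0\|=1$. Thus $\psi$ is a polynomial of degree at most $N$, with $\psi(0)=1$ and
$$|\psi(c)|\le e^{-L}\qquad\text{for }|c|\le1,\ \operatorname{Re}c\ge\gamma\rho.$$
Suppose that $\log|\psi|\le H'$ on the unit disc. Apply Lemma 4(1) to $\log|\psi(\gamma\rho+z)|$, with $r=3/4$ and $x=\gamma\rho\le1/4$. This gives $0\le-L+\frac83\gamma\rho(L+H')$, and therefore
$$L\le8\gamma\rho H'.\tag{8}$$

*Step 2: the growth bound for small $\gamma$.* Set $n=40$ and $R=n^4$, and assume that $(R+1)\gamma\le n^{-2}$. Let
$$H=F(-(R+1)\gamma,-1).$$
By Lemma 3(1), $H\ge0$, and $F(a,c)\le H$ whenever $|a|\le(R+1)\gamma$ and $|c|\le1$.

Fix $c$ with $|c|\le1$ and $\operatorname{Re}c\ge n^{-2}$. Then $(a,c)$ is admissible for every $a\in[\gamma,(R+1)\gamma]$. By (7), we may apply Lemma 4(2) to $F(\gamma+z,c)$, with $r=R\gamma$ and $x=\gamma$. We obtain
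$$F(0,c)\le p+2n^{-2}H.$$
Next apply Lemma 4(1) to $F(0,n^{-2}+z)$, with $r=1/2$ and $x=2n^{-2}$. Together with the preceding bound, it gives
$$F(0,-n^{-2})\le p+10n^{-2}H.$$
Parts 2 and 3 of Lemma 3 now yield
$$H\le(R+1)M+2np+n\log n+\frac{20}{n}H.$$
The last term is $H/2$, and $H$ is finite. Hence $H\le C_1(\gamma^2N+\log(1/\gamma))$ for an absolute constant $C_1$.

We may take $H'=H+\log(1/\gamma)$ in (8), so
$$L\le8C_1\gamma^3\rho N+8(C_1+1)\gamma\log(1/\gamma).$$
This proves (6) for $\gamma\le\gamma_0$, where $\gamma_0>0$ is a sufficiently small absolute constant.

*Step 3: the case $\gamma>\gamma_0$.* We have $|\psi|\le1$ on the disc $|c-1/2|\le1/4$. Outside this disc, the function $\psi(c)/(4c-2)^N$ is holomorphic, including at infinity. The maximum principle then gives $|\psi|\le6^N$ on the unit disc. Thus (8) holds with $H'=N\log6\le\gamma_0^{-2}\gamma^2N\log6$, which proves (6). ∎

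**Remark 2.** Suppose that the schedule is drawn at random from a finite list, independently of the system. Theorem 1 then holds for the worst-case value of $\mathbb E\|\hat Z_N\|^2/\|\hat Z_0\|^2$. To see this, replace $F$, $M$ and $\log|\psi|$ by their expectations. These finite averages preserve subharmonicity and the inequalities of Lemma 3. Jensen's inequality supplies the required upper bounds.

### 3.3 Proof of Theorem 2

We use an indefinite Lyapunov function, as in Chetaev's instability theorem. Let $\delta=2\gamma\rho\le1/2$. Take the system (5) with the admissible pair $a=\gamma$, $c=(\delta+i)/2$, and start from $(x_0,x'_0,y_0)=(1/\gamma,1,1)$. Then $\|\hat Z_0\|^2=2$.

Put $u_k=\gamma x_k$, $s_k=\gamma\alpha_k\in[0,1]$ and $h_k=\beta_k/(2\gamma)$. Dropping the index, one iteration reads
$$u_+=(1-s)u+sy,\qquad y_+=y-h(\delta+i)u.$$
Define
$$U=2\operatorname{Re}\big((1-i\delta)u\bar y\big),\qquad W=\operatorname{Im}(u\bar y),\qquad V=U-|u|^2.$$
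Completing the square gives
$$V=(1+\delta^2)|y|^2-|u-(1+i\delta)y|^2\le(1+\delta^2)|y|^2.\tag{9}$$
Direct multiplication gives
$$u_+\bar y_+=(1-s)u\bar y+s|y|^2+ih(1+i\delta)\big((1-s)|u|^2+s\bar uy\big),$$
and consequently
$$
\begin{aligned}
W_+&=(1-s)W+h\big((1-s)|u|^2+sU/2\big),\\
U_+&=(1-s)U+2s|y|^2+2hs(1+\delta^2)W.
\end{aligned}
$$

Suppose that $V,W\ge0$. Then $U\ge0$, so $W_+\ge0$. By convexity, $|u_+|^2\le(1-s)|u|^2+s|y|^2$. Using (9) and the weighted arithmetic–geometric mean inequality, we get
$$V_+\ge(1-s)V+s|y|^2\ge\Big(1-s+\frac{s}{1+\delta^2}\Big)V\ge(1+\delta^2)^{-s}V.$$
Initially $V=1$ and $W=0$. Induction and (9) therefore give
$$|y_N|^2\ge\tfrac45\exp\Big(-\delta^2\sum_{k<N}s_k\Big).$$

If $|x'_N|>1$, the theorem is immediate. Otherwise, Lemma 2 and the inequality $\log(1+s)\ge s\log2$ on $[0,1]$ give $\sum_ks_k\le3\gamma^2N/\log2$. The theorem follows because $12/\log2<18$. ∎

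## 4 Restarting two-time-scale SA with long steps

We now nearly attain the bound of Theorem 1. Define
$$\Lambda=\log\frac1{\gamma\rho},\qquad m=\Big\lceil\frac{60\Lambda}{\gamma^2}\Big\rceil,\qquad \ell=\frac{160m}{\rho},\qquad \nu=\frac14\min\Big\{\gamma,\frac{\rho}{\mu^2}\Big\},\qquad \eta=\frac{\gamma\nu}{\ell},$$
with $\nu=\gamma/4$ if $\mu=0$. Since $e^\Lambda\ge4$, we have $\ell\le9760\,\Lambda\gamma^{-2}\rho^{-1}\le e^{10\Lambda}$. By (4),
$$\|Q\|^m\le e^{-30\Lambda}\le\ell^{-3}.\tag{10}$$

> **Algorithm 1 (Restarting with long steps).**
>
> 1. Run $m$ iterations of (1) with $(\alpha,\beta)=(\gamma,0)$.
> 2. In each epoch $j=1,\dots,J$, run $2m+2$ iterations of (1) with the step sizes
> $$(\ell,\nu),\quad(\ell,\eta),\quad\underbrace{(\gamma,\eta),\dots,(\gamma,\eta)}_{m\text{ times}},\quad\underbrace{(\gamma,0),\dots,(\gamma,0)}_{m\text{ times}}.$$

Within an epoch, both step sizes are nonincreasing and $\beta_k\le\alpha_k$.

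The first iteration of an epoch moves the slow iterate and creates a lag. The second multiplies that lag by roughly $-\ell A_{11}$. As the result decays, the small slow steps sum a Neumann series for $A_{11}^{-1}$, which cancels the unknown factor $A_{11}$. The net effect is close to an extragradient step for $\Delta$. The next two lemmas make this precise.

**Lemma 5.** Let $\|D\|\le\mu$, $0<s\le\nu$ and $S=I-s\Delta+s^2(\Delta-D)\Delta$. Then
$$\|Sy\|^2\le(1-s\rho/2)\|y\|^2-\tfrac14\|s\Delta y\|^2.$$

**Lemma 6.** The product of the matrices $T_k$ over one epoch contracts the norm $\|(e,y)\|_*=\max\{\ell^2\|e\|,\|y\|\}$ by the factor $1-\nu\rho/8$.

**Theorem 3.** After $N=m+(2m+2)J$ iterations, Algorithm 1 satisfies
$$\mathcal E_N\le2e^{-\nu\rho J/4}.$$
For $\epsilon\in(0,1)$, it therefore reaches $\mathcal E_N\le\epsilon$ in $O(\Gamma\log(2/\epsilon))$ iterations, where
$$\Gamma=\Big(\frac1{\gamma^3\rho}+\frac{\mu^2}{\gamma^2\rho^2}\Big)\log\frac1{\gamma\rho}.$$

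*Proof.* By (10), the first $m$ iterations map any vector $z$ to a vector whose $*$-norm is at most $\|z\|$. Apply Lemma 6 to each epoch and use $\|\cdot\|^2\le2\|\cdot\|_*^2$. For the second claim, take $J=\lceil4(\nu\rho)^{-1}\log(2/\epsilon)\rceil$. ∎

Theorems 1 and 3 match up to the factor $\Lambda$ whenever $\mu^2\gamma\le\rho$. This covers all $\gamma,\rho$ when $A_{22}=0$, and all $\mu$ when $\rho\ge\gamma$. In every regime, the gain over constant steps is at least of order $\gamma^{-1}/\Lambda$.

The long steps in Algorithm 1 are much larger than $1/\gamma$. With randomization, exceeding the threshold of Theorem 2 by a logarithmic factor is enough.

**Proposition 1.** There is a random schedule with $\alpha_k\le244\Lambda/\gamma$ such that, for every noiseless system in $\mathcal C$, we have $\mathbb E\|\hat Z_N\|^2\le\epsilon\|\hat Z_0\|^2$ after $N=O(\Gamma\Lambda\log(2/\epsilon))$ iterations.

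Under Markovian noise, a final phase of decreasing steps removes the variance.

**Proposition 2.** Suppose that Assumptions 1 and 2 hold and that $\hat Z_0$ is deterministic. Run Algorithm 1, followed by $n\ge1$ iterations with step sizes
$$\frac{k_0}{t+k_0}\Big(\gamma,\frac{\gamma^4\rho}{20}\Big),\qquad t=1,\dots,n,\qquad k_0=\frac{40}{\gamma^4\rho^2}.$$
There is an absolute constant $C'$ such that, with $P=(\gamma\rho)^{-C'}$, the final iterate satisfies
$$\mathbb E\|\hat Z\|^2\le P\Big(e^{-\nu\rho J/4}\|\hat Z_0\|^2+\frac{\tau B^2}{n}\Big).$$

Thus, for $\epsilon\le\|\hat Z_0\|^2$, the mean square error reaches $\epsilon$ in
$$O\Big(\Gamma\log\frac{P\|\hat Z_0\|^2}{\epsilon}+\frac{P\tau B^2}{\epsilon}\Big)$$
iterations. The order $1/\epsilon$ is already known from [3, 4], and we have not optimized $P$. The new part is the coefficient $\Gamma$.

**Remark 3.** Noise of constant size in the matrices rules out the acceleration. Let the $\xi_k$ be independent uniform signs, let $a=\gamma+4\gamma^2\rho\le2\gamma$, and take $b_1=b_2=0$ and
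$$A_{11}(\xi)=\operatorname{diag}(\gamma,\,a+\xi/2),\quad A_{12}=-\tfrac1{\sqrt2}(1,1)^T,\quad A_{21}=\tfrac1{\sqrt2}(1,-1),\quad A_{22}=0.$$
All sampled blocks have norm at most one. The mean system has $\Delta=2\gamma\rho/a\ge\rho$, so it lies in $\mathcal C$. Start from $Y_0=1$ and $X_0=(1,1)^T/(\sqrt2\gamma)$, for which $\|\hat Z_0\|^2\le9$.

Now change the mean of each sign to $-8\gamma^2\rho$. Under the new law, the initial point is in the kernel of the mean matrix, so $Y_N$ has mean $1$ for every schedule. The likelihood ratio has second moment $(1+64\gamma^4\rho^2)^N$ under the original law. Cauchy–Schwarz, as in the Chapman–Robbins bound [19], then gives
$$\mathbb EY_N^2\ge e^{-64\gamma^4\rho^2N}$$
under the original law.

## 5 Proofs of Technical Lemmas 1–6

### 5.1 Proof of Lemma 1

Write $\beta=\gamma^4\rho/20$, so that $\theta=4\beta/\gamma^2$. By (4),
$$\|I-\beta\Delta\|\le(1-2\beta\rho+4\beta^2\gamma^{-2})^{1/2}\le1-\beta\rho+2\beta^2\gamma^{-2}.$$
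Hence (3) gives
$$
\begin{aligned}
\|y_+\|&\le(1-\beta\rho+2\beta^2\gamma^{-2})\|y\|+\beta\|e\|,\\
\|e_+\|&\le(1-\gamma^2/2+\beta/\gamma)\|e\|+2\beta\gamma^{-2}\|y\|.
\end{aligned}
$$
In the resulting bound for $\|y_+\|+\theta\|e_+\|$, the coefficient of $\|y\|$ is at most $1-\beta\rho+10\beta^2\gamma^{-4}=1-\gamma^4\rho^2/40$. The coefficient of $\theta\|e\|$ is $1-\gamma^2/4+\beta/\gamma\le1-\gamma^2/5$. ∎

### 5.2 Proof of Lemma 2

An iteration with fast step $\alpha$ multiplies $|x'|^2$ by
$$1-2\gamma\alpha+\alpha^2\ge1+\gamma\alpha-\tfrac94\gamma^2\ge(1+\gamma\alpha)(1-\tfrac94\gamma^2)\ge(1+\gamma\alpha)e^{-3\gamma^2}.$$
The last step uses $1-t\ge e^{-4t/3}$ on $[0,1/4]$. Thus $\log|x'_N|^2\ge M-3\gamma^2N$. ∎

### 5.3 Proof of Lemma 3

The entries of $\Phi$ are polynomials in $(-a,-c)$ with nonnegative coefficients, and its diagonal entries have constant term $1$. This proves part 1.

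The $k$-th factor of $\Phi(-R\gamma,-1)$ is entrywise at most $1+R\gamma\alpha_k$ times the $k$-th factor of $\Phi(0,-1)$. Since $1+R\gamma\alpha_k\le(1+\gamma\alpha_k)^R$, part 2 follows.

For part 3, define
$$p_{k+1}=p_k+\alpha_kq_k/n,\qquad q_{k+1}=q_k+\beta_kp_k/n,\qquad p_0=q_0=1.$$
Let $(\tilde p_k,\tilde q_k)$ solve the same recursion with $n$ replaced by $1$. Then
$$(np_N,q_N)^T=\Phi(0,-n^{-2})(n,1)^T,\qquad(\tilde p_N,\tilde q_N)^T=\Phi(0,-1)(1,1)^T.$$
In particular,
$$p_Nq_N\le ne^{2F(0,-n^{-2})},\qquad \max\{\tilde p_N,\tilde q_N\}=e^{F(0,-1)}.\tag{11}$$

Put $\lambda_k=\max\{\tilde p_k/p_k,\,\tilde q_k/q_k\}$. By Bernoulli's inequality,
$$\tilde p_{k+1}\le\lambda_kp_k\Big(1+\frac{\alpha_kq_k}{p_k}\Big)\le\lambda_kp_k\Big(\frac{p_{k+1}}{p_k}\Big)^n,$$
and the same holds with $q$ in place of $p$. Both $p_k$ and $q_k$ are nondecreasing, so
$$\lambda_{k+1}\le\lambda_k\Big(\frac{p_{k+1}q_{k+1}}{p_kq_k}\Big)^{n-1}.$$
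Telescoping gives $\lambda_N\le(p_Nq_N)^{n-1}$, and hence $\max\{\tilde p_N,\tilde q_N\}\le(p_Nq_N)^n$. Part 3 now follows from (11). ∎

### 5.4 Proof of Lemma 4

This is the classical two-constants estimate. We use the extended maximum principle [20, Section 3.6]: a subharmonic function that is bounded above on a bounded domain, and has nonpositive upper limit at all but finitely many boundary points, is nonpositive.

The map $z\mapsto(r-iz)/(r+iz)$ sends the left half of the disc $|z|<r$ onto the first quadrant. Hence
$$\omega(z)=\frac2\pi\arg\frac{r-iz}{r+iz}$$
is bounded and harmonic on this half-disc. It equals $0$ on the open diameter and $1$ on the open arc. The maximum principle gives $f\le p+H\omega$. Part 1 follows because $\omega(-x)=\frac4\pi\arctan(x/r)\le2x/r$.

For part 2, apply part 1 to $f(-z^2)$ on the disc of radius $\sqrt r$, at the point $-\sqrt x$. ∎

### 5.5 Proof of Lemma 5

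We follow the usual extragradient argument. Put $d=s\Delta y$, $v=y-d$ and $g=\Delta v+Dd$. Then $Sy=y-sg$ and $Sy-v=s(\Delta-D)d$. Since $\|\Delta-D\|\le2+1/\gamma\le2/\gamma$ and $s\le\gamma/4$, we have $\|Sy-v\|\le\|d\|/2$. Therefore
$$
\begin{aligned}
\|Sy\|^2&=\|y\|^2-2s\,g^Tv-\|d\|^2+\|Sy-v\|^2\\
&\le\|y\|^2-2s\rho\|v\|^2+2s\mu\|d\|\|v\|-\tfrac34\|d\|^2\\
&\le\|y\|^2-s\rho\|v\|^2-\tfrac12\|d\|^2.
\end{aligned}
$$
The last line uses $2s\mu\|d\|\|v\|\le\frac14\|d\|^2+4s^2\mu^2\|v\|^2$ and $4s\mu^2\le\rho$. The claim follows from $s\rho\le1/4$ and $\|v\|^2+\|d\|^2\ge\|y\|^2/2$. ∎

### 5.6 Proof of Lemma 6

Let $(e_k,y_k)$ and $g_k$ follow (3), with $k=0$ at the start of the epoch. By homogeneity, we may assume that $\|y_0\|\le1$ and $\|e_0\|\le\ell^{-2}$. Put $d=\nu\Delta y_0$, so that $\|d\|\le1/2$. Note that $\ell\ge160/\gamma^2$.

*The first iteration.* We have
$$y_1=y_0-d-\nu A_{21}e_0,\qquad e_1=-Kd+r,\tag{12}$$
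where $r=(I-\ell A_{11}-\nu KA_{21})e_0$ satisfies $\|r\|\le2/\ell$. Since $A_{11}K=A_{12}$, it follows that
$$\|y_1\|\le2,\qquad\|e_1\|\le1/\gamma,\qquad\|A_{11}e_1\|\le1.$$

*The next $m+1$ iterations.* We separate the large part of $e_k$ by defining
$$f_1=e_1,\qquad f_k=e_k+\ell Q^{k-2}A_{11}e_1\quad(2\le k\le m+2).$$
By (3), $f_2=f_1-\eta Kg_1$, and $f_{k+1}=Qf_k-\eta Kg_k$ for $2\le k\le m+1$. Let $\Sigma=\eta\sum_{k=1}^{m+1}\|g_k\|$. Then, for $1\le k\le m+2$,
$$\|f_k\|\le(1+\Sigma)/\gamma,\qquad\|y_k\|\le2+\Sigma.$$

Put $g'_k=\Delta y_k+A_{21}f_k$, so that $\|g'_k\|\le(5+3\Sigma)/\gamma$. We have
$$g_1=g_1',\qquad g_k=g'_k-\ell A_{21}Q^{k-2}A_{11}e_1\quad(2\le k\le m+1).\tag{13}$$
Using $\sum_j\|Q\|^j\le2/\gamma^2$ and $\eta\ell=\gamma\nu$, we obtain
$$\Sigma\le\frac{(m+1)\nu}{\ell}(5+3\Sigma)+\frac{2\nu}{\gamma}\le\frac{5+3\Sigma}{16}+\frac12.$$
Hence $\Sigma\le1$ and $\|g_k'\|\le8/\gamma$.

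Now sum (13) and use the identity $\gamma\sum_{j<m}Q^jA_{11}=I-Q^m$. This gives
$$y_{m+2}=y_1+\nu A_{21}(I-Q^m)e_1-\eta\sum_{k=1}^{m+1}g'_k.$$
Let $S$ be the matrix of Lemma 5 with $s=\nu$ and $D=A_{22}$. Because $A_{21}K=A_{22}-\Delta$, we have $Sy_0=y_0-d-\nu A_{21}Kd$. By (10) and (12),
$$\|y_{m+2}-Sy_0\|\le\nu\Big(\frac1{\ell^2}+\frac2\ell+\frac1{\gamma\ell^3}+\frac{8(m+1)}\ell\Big)\le\frac{20m\nu}{\ell}=\frac{\nu\rho}8.$$
Lemma 5 gives $\|Sy_0\|\le1-\nu\rho/4$. Therefore $\|y_{m+2}\|\le1-\nu\rho/8$.

*The last $m$ iterations.* These leave $y$ unchanged and multiply $e$ by $Q^m$. Since $\|e_{m+2}\|\le2/\gamma+\ell^{-2}\le3/\gamma$, we get
$$\ell^2\|e_{2m+2}\|\le\frac3{\gamma\ell}\le\frac12\le1-\frac{\nu\rho}8.$$
This proves the lemma. ∎

## 6 Conclusion

For systems with a single condition number $\kappa$ and exactly observed matrices, restarting can reduce the time needed to forget the initial condition from order $\kappa^6$ to order $\kappa^4\log\kappa$. Long fast steps are necessary for this gain, and no predetermined nonnegative schedule can go below order $\kappa^4$.

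Three questions remain open. We have not determined the logarithmic factor. Theorems 1 and 3 do not match when $\mu^2\gamma\gg\rho$. Finally, Theorem 1 does not cover negative or adaptive step sizes.

## Appendix A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Put
$$r=(4/3)^{1/m},\qquad \ell'=\frac{\gamma r}{r-1},\qquad s=\min\Big\{\nu,\frac1{4m\gamma}\Big\}.$$
Since $1/r\le1-1/(4m)$, we have $\ell'\le4m\gamma\le244\Lambda/\gamma$.

Keep the first $m$ iterations of Algorithm 1. In each epoch, independently draw $t\in\{0,\dots,m-1\}$ with probability $3(r-1)r^t$, and use the $2m+3$ steps
$$(0,s/2),\quad(\ell',0),\quad\underbrace{(\gamma,0),\dots,(\gamma,0)}_{t\text{ times}},\quad(0,s/2),\quad\underbrace{(\gamma,0),\dots,(\gamma,0)}_{2m-t\text{ times}}.$$
Between the two slow steps, $e$ is multiplied by $q_t=Q^t(I-\ell'A_{11})$. The identity $(r-1)(I-\ell'A_{11})=rQ-I$ gives
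$$\mathbb Eq_t=3\sum_{t<m}(rQ)^t(rQ-I)=4Q^m-3I.$$
Moreover, $\|q_t\|$ and $\|q_tK\|$ are both at most $1/\gamma+\ell'\le5m\gamma$.

Suppose that, at the start of an epoch, $\|y_0\|_{L^2}\le1$ and $\|e_0\|_{L^2}\le\ell^{-2}$. Put $d=s\Delta y_0$, and let $S$ be the matrix of Lemma 5 with $D=\frac34A_{22}$. By (3), the initial vector $(0,y_0)$ produces the final slow component
$$y_0-d+\tfrac s4(\Delta+A_{21}q_tK)d=Sy_0+\tfrac s4A_{21}(q_t-\mathbb Eq_t)Kd+sA_{21}Q^mKd.$$
Given $y_0$, the middle term on the right has mean zero and second moment at most $(5/16)^2\|d\|^2\le\|d\|^2/4$. By Lemma 5, the first two terms together have $L^2$ norm at most $1-s\rho/4$. By (10), the third has $L^2$ norm at most $s/\ell$.

The initial vector $(e_0,0)$ produces a final slow component of norm at most
$$\Big(\frac54\cdot\frac s2+\frac s2\cdot5m\gamma\cdot\frac98\Big)\|e_0\|\le4m\gamma s\|e_0\|,$$
which is at most $s/\ell$ in $L^2$. By linearity and $2/\ell\le\rho/8$, the final slow component has $L^2$ norm at most $1-s\rho/8$.

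The $L^2$ norm of the fast component is at most $1/\gamma$ after the first slow step. It is at most $5m$ just before the second slow step, and at most $6m$ just after it. At the end of the epoch it is at most $6m\ell^{-3}\le\ell^{-2}/2$.

Thus each epoch contracts $\max\{\ell^2\|e\|_{L^2},\|y\|_{L^2}\}$ by the factor $1-s\rho/8$. Since $m/(s\rho)=O(\Gamma\Lambda)$, the argument of Theorem 3 completes the proof. ∎

### A.2 Proof of Proposition 2

In this proof, $P$ denotes a power of $1/(\gamma\rho)$ with an absolute exponent, which may change from line to line. By (2), the final iterate is $\Pi\hat Z_0+\sum_kG_kw(\xi_k)$, where $\Pi$ and the $G_k$ are deterministic matrices.

Let $\delta_j=\sup_\xi\|\mathbb E[w(\xi_j)\mid\xi_0=\xi]\|$. Conditioning on the earlier sample in each cross term gives
$$\mathbb E\Big\|\sum_kG_kw(\xi_k)\Big\|^2\le B\sum_{k,l}\|G_k\|\|G_l\|\delta_{|k-l|}\le2\tau B^2\sum_k\|G_k\|^2.\tag{14}$$

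The matrix of iteration $t$ of the final phase is a convex combination of the identity and the matrix of Lemma 1. In the norm of that lemma, it contracts by the factor $1-1/(t+k_0)$. For $0\le t\le n$, the product over iterations $t+1,\dots,n$ therefore has Euclidean norm at most $P(t+k_0)/(n+k_0)$. In particular, the product over the whole final phase has norm at most $P/n$. The noise at iteration $t$ enters through a matrix of norm at most $P/(t+k_0)$. Hence the final phase contributes at most $P/n$ to $\sum_k\|G_k\|^2$.

In Algorithm 1, each long step has $\|T_k\|\le P$. The steps $(\gamma,\eta)$ have $\|T_k\|\le1+4\eta/\gamma^2\le1+1/m$, and the steps $(\gamma,0)$ have $\|T_k\|\le1$. So every product of consecutive matrices within an epoch has norm at most $P$. By Lemma 6, a product of $j$ whole epochs has norm at most $P(1-\nu\rho/8)^j$.

The quantities $m$, $\ell$ and $1/(\nu\rho)$ are all at most $P$. Summing a geometric series and multiplying by the product over the final phase, we find that Algorithm 1 contributes at most $P/n^2$ to $\sum_k\|G_k\|^2$, uniformly in $J$.

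Finally, Theorem 3 gives $\|\Pi\|^2\le Pe^{-\nu\rho J/4}$. Combining this with (14) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ proves the proposition. ∎
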